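# POINTWISE RATES OF CONVERGENCE AND A CRITICAL LOSS FOR FULLY BAYESIAN BAYES FACTOR WAVELET ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider Gaussian regression over periodic Besov balls $B^r_{p,q}$, where $s=r-1/p>0$ and $r$ is below the regularity of the wavelets. We study the Bayes factor estimator with a double-exponential prior whose levelwise weights and rates have uniform and standard exponential hyperpriors. For $r>1/2$, with the noise variance known or given an inverse gamma prior, its maximal pointwise $l^u$-risk has exact order $(\log n/n)^{us/(2s+1)}+n^{-3/2}(\log n)^{(u-1)/2}$. It therefore attains the adaptive minimax rate for $u<3+3/(2s)$ and misses it for $u>3+3/(2s)$. On Hölder balls with $r<1/2$ it loses a power of $n$ for every $u$, and for $r<1/18$ its maximal risk does not tend to zero. For known variance, we find the exponent of the risk on all the balls considered, and show that a rescaled hyperprior restores optimality for any prescribed bounded range of $u$. No estimator is adaptive for all $u$ at once.

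*Key words and phrases:* Adaptation, Bayes factor, Besov spaces, hierarchical prior, pointwise risk, wavelets.

## 1. Introduction

Wavelet thresholding estimates a function by keeping its large empirical coefficients and discarding the others (Donoho and Johnstone (1994)). Bayesian versions give each coefficient a prior that mixes a point mass at zero with a continuous density, the *slab* (Abramovich, Sapatinas and Silverman (1998)). The Bayes factor rule of Vidakovic (1998) keeps a coefficient when its posterior probability of being non-zero exceeds one half. It thus selects the median probability model of Barbieri and Berger (2004).

Under global risks, empirical Bayes rules with an estimated mixing weight were analysed by Johnstone and Silverman (2004a, 2005) and Pensky and Sapatinas (2007). Under pointwise risks, adaptation costs a logarithmic factor (Lepski (1990), Brown and Low (1996), Cai (2003)). Bayes factor rules with deterministic hyperparameters were studied in this setting by Abramovich, Angelini and De Canditiis (2007) and Bochkina and Sapatinas (2006, 2009).

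More recently, Hoffmann, Rousseau and Schmidt-Hieber (2015) proved adaptive posterior contraction in supremum norm for such priors. Ročková and Rousseau (2021) obtained spatial adaptation and allowed dependent inclusion indicators. Both papers use slab densities that are fixed and bounded, and neither determines which moments of the error have the optimal order. On the negative side, Arbel, Gayraud and Rousseau (2013) found a polynomial pointwise loss for a sieve prior.

Our starting point is a feature of Bochkina and Sapatinas (2009). Their adaptive theorems impose a condition on the prior that involves the power $u$ of the loss. In their numerical work they prefer a prior that does not depend on the loss, and learn the weight and scale of the slab through simple hyperpriors. From simulations, they suggest that the resulting fully Bayesian Bayes factor (FBBF) estimator is probably optimal for $u=1,2,3$. This raises a question that we have not seen addressed: *for exactly which losses and smoothness classes is this loss-free prior optimal, and what is its risk otherwise?*

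For Gaussian errors, periodic Besov balls and sufficiently regular coiflets, we obtain the following answers.

(a) For $r>1/2$, with known or estimated variance, we find the exact order of the risk. The critical power is $3+3/(2s)$, so $3$ is precisely the largest power that is safe for all such $r$.

(b) For rough functions, learning the scale of the slab can destroy optimality for every $u$, and even uniform consistency. This too holds with known or estimated variance.

(c) For known variance, we find the exponent of the risk for all $r>1/p$ and $u\ge1$.

(d) For known variance, a rescaled hyperprior removes both defects on any bounded range of $u$. No estimator covers all $u$.

Section 2 describes the model. Section 3 states (a)–(c), and Section 4 states (d). Proofs and auxiliary statements are in the Appendix.

## 2. The Fully Bayesian Bayes Factor Estimator

### 2.1. Wavelet regression model

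We observe
$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n=2^J,$$
where the $z_i$ are independent $N(0,1)$. The following assumptions hold throughout.

**(S1)** The periodized orthonormal system $\{\phi_{Lk},\psi_{jk}:j\ge L\}$, with $L$ fixed, is generated by compactly supported coiflets $\phi,\psi\in C^{r_0}$. Here $r_0$ is an integer, $\int\phi=1$, and $\int t^i\phi(t)dt=0$ for $1\le i<r_0$.

**(S2)** $f$ lies in the ball $B^r_{p,q}(A)$ of the periodic Besov space, where $A>0$, $1\le p,q\le\infty$ and $1/p<r<r_0$. We write $s=r-1/p$.

Let $d_{jk}$, $L\le j<J$, be the wavelet coefficients of $n^{-1/2}\sum_iy_i\phi_{Ji}$. They are independent and normal, with variance $\sigma^2/n$ and means denoted by $\theta_{jk}$. For fixed $t_0\in(0,1)$ and $1\le u<\infty$, put
$$R_n^u(\tilde f)=\sup_{f\in B^r_{p,q}(A)}\mathbb E|\tilde f(t_0)-f(t_0)|^u .$$
We call $\tilde f$ *optimal* if $R^u_n(\tilde f)=O((\log n/n)^{us/(2s+1)})$. This is the adaptive minimax rate of Cai (2003) and Bochkina and Sapatinas (2009, Theorem 2).

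### 2.2. Bayesian model and estimator

We use the hierarchy of Bochkina and Sapatinas (2009, Section 6.1). With all draws conditionally independent,
$$\theta_{jk}\sim(1-\pi_j)\delta_0+\pi_j\tfrac{\nu_j}{2}e^{-\nu_j|\cdot|},\qquad \pi_j\sim U[0,1],\qquad \nu_j\sim\mathrm{Exp}(1).\tag{2.1}$$
The scaling coefficients have flat priors. Either $\sigma$ is *known*, or it is *estimated*, meaning that $\sigma^{-2}$ has an independent, fixed, proper gamma prior.

The FBBF estimator $\hat f$ keeps the empirical scaling coefficients, omits the levels $j\ge J$, and uses
$$\hat\theta_{jk}=d_{jk}\,\mathbb I\{P(\theta_{jk}\ne0\mid y)>1/2\}.$$
All hyperparameters are integrated out of this probability.

## 3. Pointwise Risk of the FBBF Estimator

### 3.1. The regular case

Define
$$\kappa(r)=\max\Big\{\frac3{8r+2},\frac{9-2r}{18r+7}\Big\},$$
and consider the condition
$$\frac1{2s+1}>\kappa(r).\tag{3.1}$$
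It holds whenever $r>1/2$ or $p\le8$. For $r\le3/8$ it reads $2r+6/p>1$, and for $p=\infty$ it reads $r>1/2$.

**Theorem 1.** *Assume (S1) and (S2). Suppose either that $\sigma$ is known and (3.1) holds, or that $\sigma$ is estimated and $r>1/2$. Then*
$$R_n^u(\hat f)\asymp\Big(\frac{\log n}n\Big)^{us/(2s+1)}+\frac{(\log n)^{(u-1)/2}}{n^{3/2}} .$$
*Hence $\hat f$ is optimal if and only if either $u<3+3/(2s)$, or $u=3+3/(2s)$ and $s\ge3/2$.*

**Remark 1.** At a level without signal, the uniform hyperprior contributes a multiplicity factor $2^{-j}$ to the posterior odds (cf. Scott and Berger (2010)). The width of the slab contributes a further $n^{-1/2}$. A given coefficient at the finest level is therefore kept with probability about $n^{-3/2}$, and it then causes an error of order at least one.

### 3.2. The rough case

Index a level by the number $a\in[0,1]$ with $2^j=n^a$, and put
$$T(a)=\Big(\min\Big\{\frac{a-1/2}9,\frac{3/2-(4r+1)a}5\Big\}\Big)_+,\qquad e_*=\min_{0\le a\le1}\max\Big\{as,\frac{1-a}2-T(a)\Big\},$$
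$$a_1=\frac1{2s+1},\qquad a_2=\min\Big\{1,\frac8{18r+7}\Big\},\qquad a_3=\min\Big\{1,\frac3{8r+2}\Big\}.$$

**Theorem 2.** *Assume (S1) and (S2), and let $\sigma$ be known. Then $R^u_n(\hat f)=n^{-\alpha+o(1)}$, where*
$$\alpha=\min\Big\{ue_*,\ \frac{u(1-a_2)}2,\ \frac{u(1-a_3)}2+\Big(a_3-\frac12\Big)_+,\ \frac32\Big\}.\tag{3.2}$$
*If $1/(2s+1)<\kappa(r)$, then $\alpha<us/(2s+1)$ for every $u\ge1$.*

**Theorem 3.** *Assume (S1), (S2) and $r<1/2$, and let $\sigma$ be known or estimated. Then $R_n^u(\hat f)\ge n^{-u(1-a_2)/2-o(1)}$. If $r<1/18$, then $\liminf R_n^u(\hat f)>0$.*

**Remark 2.** For $p=\infty$ and $r<1/2$ we have $a_2>a_1$, so Theorem 3 gives a polynomial loss. Theorems 1 and 3 thus decide optimality on every Hölder ball with $r\ne1/2$, including when $\sigma$ is estimated. For example, with $\sigma$ known, $p=\infty$, $r=1/4$ and $u=2$, the exponent is $7/23$ rather than $1/3$.

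**Remark 3.** Many coefficients below the noise level can pull the slab towards the point mass. The first three terms of (3.2) describe three consequences. In the first, a narrow slab raises the threshold to $n^{T(a)}$ noise units and hides a large coefficient. In the second, the posterior of $\pi_j$ moves to one, so that ordinary noise is kept. In the third, the slab has only begun to narrow, and a null coefficient is kept with probability about $\sqrt n\,2^{-j}$.

For estimated $\sigma$ and $r\le1/2$, we do not claim matching upper bounds.

## 4. Priors That Serve a Range of Losses

**Theorem 4.** *Assume (S1) and (S2), and let $\sigma$ be known. In (2.1), let $\nu_j$ be exponential with mean $n^{1/2-\gamma}$, where $\gamma>1$. Then*
$$R_n^u(\hat f)\asymp\Big(\frac{\log n}n\Big)^{us/(2s+1)}+\frac{(\log n)^{(u-1)/2}}{n^{1+\gamma}} .$$
*In particular, this estimator is optimal on every ball in (S2) for all $u\le2(1+\gamma)$.*

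Some bound on $u$ is unavoidable. This follows from the change-of-measure argument of Lepski (1990) and Brown and Low (1996); compare Hoffmann, Rousseau and Schmidt-Hieber (2015, Theorem 2.1).

**Proposition 1.** *Suppose that an estimator is optimal for every $u$ on one ball in (S2). Then it is optimal for no $u$ on any ball in (S2) with a smaller value of $s$.*

## Appendix: Proofs

### A.1. Notation and reduction to single coefficients

We take the true $\sigma$ to be $1$; other values change only constants. Constants $c,C>0$ are uniform in $n$, the level and the signal. We write $n^{-\infty}$ for a quantity that is uniformly $O(n^{-B})$ for every $B$. A posterior *concentrates* on a set if the expected posterior mass of its complement is $n^{-\infty}$.

At level $j$, put $N=2^j$, $X_k=\sqrt n\,d_{jk}\sim N(\mu_k,1)$ and $\hat\mu_k=\sqrt n\,\hat\theta_{jk}$. The hyperparameter is $\omega=(w,\tau)=(\pi_j,\nu_j/\sqrt n)$. Thus $\tau$ is exponential with rate $\lambda=n^\gamma$, where $\gamma=1/2$ except in Theorem 4. Let $\varsigma$ be the noise level in the Bayesian model, so that $\varsigma=1$ when $\sigma$ is known.

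Put $\tau_n=K\sqrt{\log n}$ and $M_N=C_0\sqrt n\,N^{-s-1/2}$, with $K$ and $C_0$ large, and define $N_1\asymp n^{a_1}$ by $M_{N_1}=1$. We write $R=R_n^u(\hat f)$, and $\|\cdot\|_u$ for the $L^u$ norm of a random variable. Always $\|\hat\mu_k-\mu_k\|_u\le|\mu_k|+C$.

The first lemma is a periodic version of the sampling argument of Johnstone and Silverman (2004b).

**Lemma 1.** (i) *At every level $\|\mu\|_{\ell_p}\le M_N$, and*
$$R^{1/u}\le Cn^{-s}+Cn^{-1/2}+C\sup_f\sum_j(N/n)^{1/2}\max_k\|\hat\mu_k-\mu_k\|_u .$$

(ii) *Let $N^*\to\infty$ with $N^*\le n$. There are a level with $N\asymp N^*$, $N\le n/4$, and a position at that level, labelled $0$, such that*
$$R^{1/u}\ge c(N/n)^{1/2}\|\hat\mu_0-\mu_0\|_u$$
*for all means that vanish at the other levels and satisfy $\|\mu\|_{\ell_p}\le cM_N$.*

*Proof.* Let $v_i=f(i/n)-\sqrt n\langle f,\phi_{Ji}\rangle$. By Taylor's formula and (S1), a level $j<J$ of $f$ contributes at most $C2^{-js}(2^j/n)^{r_0-1/p}$ to $\|v\|_{\ell_p}$. A level $j\ge J$ contributes at most $C2^{-js}$. Hence $\|v\|_{\ell_p}\le Cn^{-s}$, with $C$ proportional to the norm of $f$.

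The function $n^{-1/2}\sum v_i\phi_{Ji}$ then has $L^p$ norm $O(n^{-r})$ and supremum norm $O(n^{-s})$. The first bound gives $\|\mu\|_{\ell_p}\le M_N$. The second shows that reconstruction from noiseless data has error $O(n^{-s})$ at $t_0$. Minkowski's inequality proves (i).

Since $\sum_k\phi(t-k)=1$, we have $\sum_k\phi_{jk}(t_0)^2\asymp2^j$. The increments of this sum in $j$ are $\sum_k\psi_{jk}(t_0)^2$. So any block of sufficiently many consecutive levels contains a wavelet with $|\psi_{jk}(t_0)|\ge c2^{j/2}$.

Means as in (ii) come from a function in the ball. Indeed, start from $n^{-1/2}\sum_k\mu_k\psi_{jk}$ and cancel its errors $v_i$ by smooth disjoint bumps of width $1/n$. These have total Besov norm at most $Cn^s\|v\|_{\ell_p}$.

Changing the signs of $\mu_0$ and $X_0$ changes the sign of $\hat\mu_0-\mu_0$ and leaves all other estimates unchanged. The triangle inequality now gives (ii), up to an additive $O(n^{-s})$. Taking $N\asymp N_1$ and $\mu_0=c$ shows that $R^{1/u}\ge cn^{-s/(2s+1)}$, which absorbs that term. ∎

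Let $\varphi_\varsigma$ be the $N(0,\varsigma^2)$ density, $\varphi=\varphi_1$, and $l_\tau(v)=\tau e^{-\tau|v|}/2$. Put
$$b_\tau(x)=\frac{(\varphi*l_\tau)(x)}{\varphi(x)}=\int e^{xv-v^2/2}l_\tau(v)dv,\qquad g_\omega=1-w+wb_\tau .$$
The function $b_\tau$ is even and log-convex, $b_\tau(0)\le1$, and $b_\tau/\tau$ decreases in $\tau$. Completing the square gives
$$\tfrac\tau2e^{(|x|-\tau)^2/2}\,\mathbb I(|x|\ge\tau)\le b_\tau(x)\le\min\{e^{x^2/2},\,3\tau e^{(|x|-\tau)_+^2/2}\}.\tag{A.1}$$

Let $H_i$ be the Hermite polynomials, and let $\mathcal P$ denote a polynomial in $|x|$. For $\tau\ge1$ and $|x|\le\tau/2$ we have $c\le b_\tau(x)\le2$, and Taylor's formula in $v$ gives
$$b_\tau(x)=\sum_{i=0}^I\tau^{-2i}H_{2i}(x)+O(\tau^{-2I-2}\mathcal P).\tag{A.2}$$
For $\tau\ge1$ and fixed $B$, (A.1) also gives
$$\int_{|x|>\tau/2}\varphi(x)\{1+b_\tau(x)\}e^{B|x|}dx\le Ce^{-c\tau^2}.\tag{A.3}$$

As in Johnstone and Silverman (2004a), it helps to leave one observation out. Let $\Pi_-$ and $E_-$ denote the posterior and its expectation given all coefficients except $X_0$. Then $X_0$ is kept exactly when $\mathcal O(X_0)>1$, where
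$$\mathcal O(x)=\frac{E_-[w(\varphi_\varsigma*l_\tau)(x)]}{E_-[(1-w)\varphi_\varsigma(x)]}.$$
This random function is independent of $X_0$. For known $\sigma$ it equals $E_-[wb_\tau(x)]/E_-[1-w]$, which increases in $|x|$.

Lemmas 2, 3, 5 and 6 apply both to the full posterior and to $\Pi_-$. In them, $N$ is the number of coefficients used at the level, and $m_i$ is the average of $|\mu_k|^i$ over those coefficients.

### A.2. The posterior of the hyperparameters

**Lemma 2.** *For known $\sigma$, the posterior density of $\omega$ satisfies, for all $\omega$ and $\omega'=(w',\tau')$,*
$$\mathbb E\,p(\omega\mid X)\le\frac{Cn^2}{\sqrt{\tau\tau'}}\,e^{-\lambda(\tau-\tau')/2}\prod_k\mathbb E\Big\{\frac{g_\omega}{g_{\omega'}}(X_k)\Big\}^{1/2}.$$
*For known or estimated $\sigma$, the posterior density of $w$ is at most $Cn$.*

*Proof.* Consider the rectangle
$$\{(1-1/n)w+[0,1/n]\}\times[(1-1/n)\tau,\tau].\tag{A.4}$$
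On it, $g\ge(1-1/n)^2g_\omega$ pointwise, and the prior density is no smaller than at $\omega$. So the posterior density there is at least $c\,p(\omega\mid X)$, which gives $p(\omega\mid X)\le Cn^2/\tau$. Apply this bound to the first factor in
$$p(\omega)=\{p(\omega)p(\omega')\}^{1/2}\{p(\omega)/p(\omega')\}^{1/2}.$$
Varying $w$ alone proves the last assertion. ∎

The next lemma is the main tool. It requires no assumption on the signal.

**Lemma 3.** *For known $\sigma$, the posterior concentrates on the set where either $\tau\le\tau_n$, or*
$$\tau\le C\min\{(N/\lambda)^{1/9},(Nm_4/\lambda)^{1/5}\}\quad\text{and}\quad w\le C(Nm_4^{9/4}/\lambda)^{2/5}.$$

*Proof.* Let $\tau\ge\tau_n$, and let $\mathbb E_\mu$ refer to $X\sim N(\mu,1)$.

*Step 1: widening the slab at fixed prior variance.* Put $g=g_\omega$, $g'=g_{(w/4,\tau/2)}$ and $\Delta=g'-g$. We claim that
$$\sup_{\mu\in\mathbb R}\mathbb E_\mu(g/g')\le1+Cw^2\tau^{-8}+Ce^{-c\tau^2}.\tag{A.5}$$
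Comparing Fourier transforms gives
$$\varphi\Delta=3w\tau^{-4}(\varphi H_4)*l_\tau*l_{\tau/2}.\tag{A.6}$$
For $|x|\le\tau/4$, (A.2) gives
$$\Delta=3w\tau^{-4}\{H_4+O(\tau^{-2}\mathcal P)\},\qquad 1-1/g'=w\tau^{-2}\{H_2+O(\tau^{-2}\mathcal P)\}.$$

Convolution with a double-exponential density does not increase the number of sign changes (Karlin (1968)). By (A.6), $\Delta$ has at most four. For large $\tau$ it has four in $[-3,3]$, as $H_4$ does, so $\Delta\ge0$ outside this interval. Moreover, $\Delta/g'\ge-Cw\tau^{-4}$ on $[-3,3]$, and $\Delta/g'\ge cw\tau^{-4}$ for $4\le|x|\le5$.

The ratio $P_\mu(|X|\le3)/P_\mu(4\le|X|\le5)$ tends to zero as $|\mu|\to\infty$. Hence $\mathbb E_\mu(g/g')=1-\mathbb E_\mu(\Delta/g')\le1$ when $|\mu|$ exceeds an absolute constant $B$.

For $|\mu|\le B$, integrating (A.6) against $e^{\mu x-\mu^2/2}$ gives $\mathbb E_\mu\Delta\ge3w\tau^{-4}\mu^4$. Also $\mathbb E_\mu H_2H_4=O(\mu^2)$, because it is an even polynomial vanishing at zero. Since $g\le8g'$ and $g'\ge3/4$, (A.3) controls the region $|x|>\tau/4$. Therefore
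$$\mathbb E_\mu\frac g{g'}=1-\mathbb E_\mu\Delta+\mathbb E_\mu\Delta\Big(1-\frac1{g'}\Big)\le1-\frac{3w\mu^4}{\tau^4}+\frac{Cw^2\mu^2}{\tau^6}+\frac{Cw^2}{\tau^8}+Ce^{-c\tau^2}.$$
Maximizing over $\mu^2$ proves (A.5).

*Step 2: halving the weight.* Now put $g'=g_{(w/2,\tau)}$ and $m=w/\tau^2$, so that $g/g'=2-1/g'$. By (A.2),
$$\mathbb E_0(g/g')=1-\mathbb E_0\{(g'-1)^2/g'\}\le1-cm^2 .$$
The function $g/g'-1$ is even. Its absolute value is at most $Cm(1+x^2)$ on $|x|\le\tau/2$, and at most $1$ everywhere. The expectation of its restriction to $|x|\le\tau/2$ therefore changes by at most $Cm\mu^2$ when the mean moves from $0$ to $\mu$. The remaining part contributes at most $Ce^{-c\tau^2}+\mathbb I(|\mu|>\tau/4)$. Using $Cm\mu^2\le cm^2/2+C'\mu^4$, we obtain
$$\mathbb E_\mu(g/g')\le1-cm^2/2+C\mu^4+Ce^{-c\tau^2}.\tag{A.7}$$

*Step 3.* Insert (A.5) and (A.7) in Lemma 2, using Jensen's inequality and $Ne^{-c\tau_n^2}\le1$. This gives
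$$\mathbb E\,p(\omega\mid X)\le Cn^2\min\{e^{-\lambda\tau/4+CNw^2\tau^{-8}},\ e^{-cNw^2\tau^{-4}+CNm_4}\}.$$
Integrating the first bound excludes $\lambda\tau^9>CNw^2$, and leaves $\tau\le Cn$. The second bound then excludes $w^2>C\tau^4(m_4+\lambda/N)$.

On the remaining set, $\tau^9\le CN/\lambda$ and $\tau^5\le C(Nm_4/\lambda+1)$. As $\tau\ge\tau_n\to\infty$, this forces $Nm_4\ge\lambda$. The stated bounds follow. ∎

**Lemma 4.** *If the full posterior concentrates on $\{\tau\le t,\ 1/2\le\varsigma\le2\}$, then $\|\hat\mu_k-\mu_k\|_u\le C(t+\sqrt{\log n})$.*

*Proof.* Since $|\mu_k|\le C\sqrt n$, events of probability $n^{-\infty}$ may be ignored. So assume $\max|X_k|\le n$.

We have $\partial_\tau\log b_\tau(x)\ge1/\tau-|x|-1$, and the Bayes factor at noise level $\varsigma$ is $b_{\tau\varsigma}(x/\varsigma)$. For $\varsigma\le2$, the likelihood thus increases in $\tau$ on $(0,1/(2n\lambda))$. The prior density varies by a bounded factor on that interval.

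With Lemma 2, it follows that the posterior gives mass $1-o(1)$ to
$$\{w\ge n^{-2},\ n^{-C}\le\tau\le t,\ 1/2\le\varsigma\le2\}.$$
On this set, (A.1) shows that the conditional inclusion odds exceed $n$ whenever $|X_k|\ge C(t+\sqrt{\log n})$. Every such $X_k$ is therefore kept. ∎

When $\max|\mu_k|\le1$, let $\rho(x)$ be the average of $e^{-\mu_k^2/2}\cosh(\mu_kx)$. Define
$$h^2=\int\varphi(\sqrt{g_\omega}-\sqrt\rho)^2,\qquad\chi^2=\int\varphi\,\frac{(\rho-g_{\omega'})^2}{g_{\omega'}},\qquad\zeta_\xi=\frac{w\xi^2}{\tau^2+\xi^2}.$$
The characteristic function of $\varphi g_\omega$ is $e^{-\xi^2/2}(1-\zeta_\xi)$. It differs from that of $\varphi\rho$ by at most $2h$. Taking $\xi=1,2$ gives
$$\frac w{\tau^2+1}=\frac{m_2}2+O(h+m_4),\qquad\frac w{(\tau^2+1)(\tau^2+4)}\le C(h+m_4).\tag{A.8}$$

Further, $\rho=1+m_2H_2/2+m_4H_4/24+O(m_6\mathcal Pe^{|x|})$. Thus $\chi^2\le Cm_2^2$ when $w'=0$. If $\tau'\ge1$ and $w'=m_2\tau'^2/2\le1$, we call $\omega'$ *matched*. For matched $\omega'$, (A.2) and (A.3) give
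$$\chi^2\le C(m_4-12m_2/\tau'^2)^2+C(m_6+m_2/\tau'^4)^2+Ce^{-c\tau'^2}.\tag{A.9}$$
The first two terms bound the integral over $|x|\le\tau'/2$.

**Lemma 5.** *Let $\sigma$ be known and $\max|\mu_k|\le1$. Suppose that $\tau'$, $1/\tau'$, $\chi^2$ and $z\ge1$ are bounded by a power of $n$. Then the expected posterior mass of*
$$\{\lambda\tau+Nh^2/2>\lambda\tau'+3N\chi^2+2z\}$$
*is at most $n^Ce^{-z}$.*

*Proof.* Put $y=(\rho/g_{\omega'})^{1/2}$. Then $\int\varphi\rho(y-1)^2\le\chi^2$ and $\int\varphi\rho(y-1)\le\chi^2/2$. Hence
$$\int\varphi\rho\sqrt{g_\omega/g_{\omega'}}=1-\frac{h^2}2+\int\varphi\sqrt\rho(\sqrt{g_\omega}-\sqrt\rho)(y-1)+\int\varphi\rho(y-1)\le1-\frac{h^2}4+\frac{3\chi^2}2 .$$
By evenness and the arithmetic–geometric mean inequality, the product in Lemma 2 is at most $\exp(-Nh^2/4+3N\chi^2/2)$. Integrate the resulting bound over the stated set. ∎

For estimated $\sigma$ we use the testing argument of Ghosal, Ghosh and van der Vaart (2000).

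**Lemma 6.** *Let the coefficients be independent with true joint density $L_0$, and let $Z$ be their marginal likelihood. Suppose that $D\ge\log^2n$ and $P(Z<e^{-D}L_0)=n^{-\infty}$. Then the posterior concentrates on the set where, at every level, $\tau\le2D/\lambda$ and*
$$\Big|e^{-\varsigma^2\xi^2/2}(1-\zeta_\xi)-N^{-1}\sum_k\mathbb E\cos\xi X_k\Big|\le C\sqrt{D/N},\qquad\xi=1,2.$$

*Proof.* Let $E$ be the event that all the averages $N^{-1}\sum\cos\xi X_k$ are within $(C/2)\sqrt{D/N}$ of their expectations. By Hoeffding's inequality, $P(E^c)=n^{-\infty}$.

For a set $B$ of hyperparameters, Fubini's theorem bounds $\mathbb E[\Pi(B\mid X);E,Z\ge e^{-D}L_0]$ by $e^D$ times the prior integral over $B$ of the model probability of $E$. Where the displayed inequality fails, that probability is at most $2e^{-2D}$, again by Hoeffding's inequality. Finally, the prior probability that some $\tau$ exceeds $2D/\lambda$ is at most $Je^{-2D}$. ∎

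### A.3. False inclusions

**Lemma 7.** *Let $N\ge n^c$ and $|\mu_k|\le1$ for $k\neq0$. Suppose that $\Pi_-$ concentrates on*
$$G=\{\tau\le n^{-\eta},\ |\varsigma-1|\le1/\log n\}$$
*for some fixed $\eta\in(0,1)$. Put $t_n^2=2\log(N\lambda)$.*

(i) *If $|\mu_0|\le1$, then $\mathbb E|\hat\mu_0|^u\le C(\log n)^{(u-1)/2}e^{C|\mu_0|\sqrt{\log n}}/(N\lambda)$.*

(ii) *With probability tending to one, $\mathcal O(x)<1$ for $x^2\le t_n^2/2$, and $\mathcal O(x)>1$ for $t_n^2+C\le x^2\le\tau_n^2$.*

*For known $\sigma$, the concentration hypothesis holds if $Nm_2^2\le\lambda n^{-2\eta}$ and $\eta<1/4$.*

*Proof.* The last assertion is Lemma 5 with $\omega'=(0,1/\lambda)$ and $z=\log^2n$.

Let $S$ be the set of non-zero positions in the Bayesian model among the other $N-1$, and let $\ell=|S|$. Its prior probability is $N^{-1}\binom{N-1}{\ell}^{-1}$. Comparing with $S=\emptyset$, conditionally on $\varsigma$, gives
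$$\Pi_-(|S|=\ell,G)\le Q_\ell:=\binom{N-1}\ell^{-1}\sum_{|S|=\ell}\prod_{k\in S}Cn^{-\eta}\exp\Big\{\frac{X_k^2}{2(1-1/\log n)^2}\Big\}.$$
With $v=1-\eta/4$, subadditivity of $x^v$ yields
$$\mathbb E\min(1,Q_\ell)\le\mathbb EQ_\ell^v\le(Cn^{1-v-\eta v})^\ell\le n^{-\eta\ell/3}.$$
Thus $\Pi_-(S=\emptyset)\to1$ in probability. Also $Y=E_-(\ell+1)^2$ satisfies $\mathbb EY\le C$ and $P(Y>4\log^2n)=n^{-\infty}$.

Given $S$ and $\varsigma$, the variables $w$ and $\tau$ are independent, and $w$ has mean $(\ell+1)/(N+1)$. The density of $\tau$ is $\tau^\ell e^{-\lambda\tau}$ times a non-increasing function, so its mean is at most $(\ell+1)/\lambda$. The numerator of $\mathcal O$ is therefore at most $Y/(N\lambda)$.

On $G$ we have $\varphi_\varsigma(x)\asymp\varphi(x)$ for $|x|\le\tau_n$. Hence, with probability $1-n^{-\infty}$,
$$\mathcal O(x)\le CYe^{x^2/2}/(N\lambda),\qquad|x|\le\tau_n .$$
This proves the first half of (ii). Integrating the normal tail conditionally on $Y$ proves (i), since $|X_0|>\tau_n$ contributes negligibly.

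For the second half of (ii), let $1\le|x|\le\tau_n$. With probability tending to one, the event $S=\emptyset$ contributes at least $c/(N\lambda)$ to the numerator. Since $\varphi_\varsigma(x)\le1$ for all $\varsigma$, the denominator is at most $C\varphi(x)+\Pi_-(G^c)\le C'\varphi(x)$, again with probability tending to one. ∎

**Lemma 8.** *Let $\sigma$ be known and $\gamma=1/2$. Suppose that, for a fixed $\varepsilon>0$,*
$$\max|\mu_k|\le n^{-\varepsilon},\qquad N\ge\lambda n^\varepsilon,\qquad Nm_4^{9/4}\le\lambda n^{-\varepsilon}.$$
*Then $\mathbb E|\hat\mu_0|^u\le n^{o(1)}\lambda/N$, uniformly.*

*Proof.* Fix $0<\eta<\varepsilon/4$, and define $t$ by $e^{-t^2/2}=n^{2\eta}\lambda/N$. We show that $\Pi_-$ concentrates on $\{w\le1/4,\ wb_\tau(t)\le1/4\}$. Since $b_\tau(t)\le n$, this gives $\mathcal O(t)<1$ with probability $1-n^{-\infty}$. The lemma then follows because $\eta$ is arbitrary.

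For $\tau>\tau_n$, Lemma 3 gives $w=o(1)$, while $b_\tau(t)\le2$.

For $\tau\le\tau_n$, (A.8) and $m_4\le n^{-2\varepsilon}m_2$ give $m_2\le C\tau_n^2h$ and $w\le C\tau_n^4h$. Apply Lemma 5 and (A.9) with $z=\lambda$ and the matched $\omega'$ having $\tau'=n^\eta$. We may then assume
$$h^2\le C(n^\eta\lambda/N+n^{-4\eta}m_2^2).$$
The last term is $o(h^2)$. Thus $h^2\le Cn^\eta\lambda/N$ and $w\le n^{-\varepsilon/4}$.

Suppose that $wb_\tau(t)>1/4$. Log-convexity and $b_\tau(0)\le1$ give
$$wb_\tau(t+1)\ge wb_\tau(t)\,b_\tau(t)^{1/t}\to\infty .$$
Since $\rho\le2$ on $[t+1,t+2]$, we get $h^2\ge c\varphi(t+2)=n^{2\eta-o(1)}\lambda/N$. This is a contradiction. ∎

### A.4. Proofs of Theorems 1 and 4

*Upper bound.* We first establish two properties.

- **(P1)** The levels $N\le N_1$ contribute $O((\log n/n)^{s/(2s+1)})$ in Lemma 1(i).
- **(P2)** Lemma 7 applies to every position at the levels $N>N_1$, with a common $\eta$.

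Note that (P1) holds if $\|\hat\mu_k-\mu_k\|_u\le C\min(M_N,\sqrt{\log n})$ at those levels.

In Theorem 4 we have $N/\lambda\le n^{1-\gamma}$. So (P1) follows from Lemmas 3 and 4, and (P2) from the last assertion of Lemma 7.

In Theorem 1 with known $\sigma$, we may assume $p\ge4$. Indeed, for $p<4$ the coefficient bound also holds with $(p,r)$ replaced by $(4,s+1/4)$, and this pair satisfies (3.1). For $p\ge4$ and $N=n^a$,
$$Nm_4/\lambda\le Cn^{3/2-(4r+1)a},\qquad Nm_4^{9/4}/\lambda\le Cn^{4-(9r+7/2)a}.\tag{A.10}$$
As $a_1>3/(8r+2)$, this gives (P2). Lemmas 3 and 4 give
$$\|\hat\mu_k-\mu_k\|_u\le C\min\{M_N,\sqrt{\log n}+n^{T(a)}\},\qquad N\le N_1.\tag{A.11}$$
Where $T>0$, the function $a+2T(a)$ is piecewise linear. At its endpoints and its break point it takes the values $1/2$, $3/(8r+2)$ and $(9-2r)/(18r+7)$. The terms $n^{T(a)}$ with $T(a)>0$ therefore contribute $O(n^{-(1-\kappa(r))/2}\log n)$. By (3.1), this proves (P1).

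Now let $\sigma$ be estimated and $r>1/2$. Splitting the levels at $N=n^{1/(2r+1)}$ and using Lemma 1(i) gives
$$\sum_{j,k}\min(\mu_k^2,1)\le Cn^{1/(2r+1)}.$$
Restrict the marginal likelihood to $\varsigma\in[1,1+1/n]$, where $\varphi_\varsigma\ge(1-1/n)\varphi$. At each level, restrict it further to $\tau\in[1/\lambda,2/\lambda]$ and to the support $S=\{k:|\mu_k|>1\}$. This support has prior probability at least $n^{-|S|-1}$.

If $\max|X_k|\le C\sqrt n$, each $k\in S$ contributes a factor at least $c/\lambda$ to $Z/L_0$. Each other $k$ contributes $\exp\{-\mu_k^2/2-\mu_k(X_k-\mu_k)\}$. By a normal tail bound, Lemma 6 applies with $D=n^{1/(2r+1)}\log^2n$, whether or not one coefficient is deleted.

Since $r>1/2$, this gives $\tau\le n^{-\eta}$ at all levels. At the finest level $|\mu_k|\le Cn^{-s}$, so Lemma 6 also gives
$$e^{-\varsigma^2\xi^2/2}(1-w)=e^{-\xi^2/2}+O(n^{-c}),\qquad\xi=1,2.$$
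Dividing these two relations yields $\varsigma=1+O(n^{-c})$. Thus (P2) holds, and (P1) follows from Lemma 4.

It remains to sum over $N>N_1$. The means contribute $O(N_1^{-s})$. By Lemma 7(i), the rest is at most
$$C(\log n)^{(u-1)/(2u)}\sum_{N>N_1}(N/n)^{1/2}(N\lambda)^{-1/u}e^{CM_N\sqrt{\log n}} .$$
For small $\varepsilon$, the terms with $N\le N_1n^\varepsilon$ contribute $o(N_1^{-s})$. In the other terms the exponential is bounded. They contribute $O(n^{-1/2})$ if $u\le2$, and $O((\log n)^{(u-1)/(2u)}(n\lambda)^{-1/u})$ if $u>2$. This proves the upper bound.

*Lower bound.* Let all means other than $\mu_0$ vanish, and use Lemmas 1(ii) and 7(ii).

If $N\asymp(n/\log n)^{a_1}$ and $\mu_0=c\sqrt{\log n}$, then $X_0$ is discarded with probability tending to one. This gives the first term of the rate. If $N\asymp n$ and $\mu_0=0$, then
$$\mathbb E|\hat\mu_0|^u\ge c\,\mathbb E[|X_0|^u;\ t_n^2+C\le X_0^2\le\tau_n^2]\ge c\,t_n^{u-1}/(N\lambda).$$
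This gives the second term. For known $\sigma$, both lower bounds hold on every ball.

The optimality statements follow by comparing the two terms. ∎

### A.5. Proof of Theorem 3

Fix $a\le1$ with $1/2<a<8/(18r+7)$. Take a level $N\asymp n^a$ from Lemma 1(ii), and put
$$\delta=(\lambda/N)^{1/9}\log n,\qquad m=\delta^2/12.$$
Let $\mu_0=0$. Draw the other means at this level independently, equal to $0,\delta,-\delta$ with probabilities $5/6,1/12,1/12$. Set the means at all other levels to zero. Every realization is admissible in Lemma 1(ii), so it suffices to bound the averaged risk.

The other $X_k$ at this level are then independent with common density $\varphi\rho$, where $\rho$ and the $m_i$ now refer to this three-point law. We have $m_2=2m$ and $m_4=24m^2$. Thus $\omega'=(1,m^{-1/2})$ is matched, the first term of (A.9) vanishes, and $\chi^2\le C\delta^{12}$.

Restrict the marginal likelihood to $\varsigma\in[1,1+1/n]$, to the rectangle (A.4) at $\omega'$, and to empty supports at the other levels. This gives
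$$Z/L_0\ge e^{-\lambda\tau'-C\log^2n}\prod_{k\ne0}(g_{\omega'}/\rho)(X_k).$$
The reciprocal of the product has mean at most $e^{N\chi^2}$. By Markov's inequality, Lemma 6 applies to $\Pi_-$ with $D=\lambda\tau'+N\chi^2+\lambda\asymp\lambda/\delta$. Here $\sqrt{D/N}=o(m^2)$, and every $\tau^2$ is $O(1/m)$. We work on the set given by that lemma, and put $y=1-\varsigma^2$.

First consider the finest level, which has no signal. There $e^{y\xi^2/2}(1-\zeta_\xi)=1+o(m^2)$, so
$$(1-\zeta_2)/(1-\zeta_1)^4=1+o(m^2).$$
Write $1-\zeta_\xi=EU^{\xi^2}$, where $U=1$ with probability $1-w$ and $U\sim\mathrm{Beta}(\tau^2,1)$ otherwise. Then
$$\operatorname{Var}U=\frac{w\tau^2}{(\tau^2+1)^2(\tau^2+2)}+\frac{w(1-w)}{(\tau^2+1)^2}\ge\frac{\zeta_1\,EU}{\tau^2+2}.$$
Since $EU^4\ge(EU^2)^2$, the preceding ratio is at least $1+\zeta_1/(\tau^2+2)$. Hence $\zeta_1=o(m)$ at the finest level, and so $y=o(m)$.

At the signal level, Lemma 6 gives
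$$\log(1-\zeta_\xi)+y\xi^2/2=-m\xi^2+m^2\xi^4/2+o(m^2),\qquad\xi=1,2.$$
Thus $\zeta_1\sim m$ and $\zeta_2\sim4m$. Subtract four times the first equation from the second. This eliminates $y$ and leaves
$$\frac{12\zeta_1}{\tau^2+4}-6m^2=6m^2+o(m^2).$$
Therefore $\tau^2\sim1/m$, and $w=\zeta_1(\tau^2+1)\to1$.

It follows that $\inf_{1\le|x|\le2}\mathcal O(x)\to\infty$ in probability. So $\mathbb E|\hat\mu_0|^u\ge c$, and $R\ge cn^{-u(1-a)/2}$. Let $a\uparrow a_2$. If $r<1/18$, we may take $a=1$. ∎

### A.6. Proof of Theorem 2

Note that $e_*\le s/(2s+1)$. If $r\ge1/2$, then $a_2,a_3\le a_1$. If $r<1/2$, then $1/2<a_2\le a_3$.

Under (3.1), we have $a_2,a_3\le a_1$. The bound on $a+2T(a)$ in Section A.4 also gives $e_*=s/(2s+1)$, so (3.2) agrees with Theorem 1. We may therefore assume $p\ge4$.

*Upper bound.* By (A.11), whose proof does not use (3.1), the levels $N\le N_1$ contribute at most $n^{-e_*+o(1)}$ to $R^{1/u}$. The means at the other levels contribute $O(n^{-s/(2s+1)})$.

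For those levels, fix $\varepsilon>0$. By (A.10) and Lemmas 7 and 8,
$$\mathbb E|\hat\mu_k|^u\le n^{o(1)}\times\begin{cases}1,&a\le\max(a_1,a_2)+\varepsilon,\\ n^{1/2-a},&\max(a_1,a_2)+\varepsilon<a\le a_3+\varepsilon,\\ n^{-1/2-a},&a>\max(a_1,a_3)+\varepsilon.\end{cases}$$
After multiplication by $(N/n)^{u/2}$, the exponent is linear in $a$ on each range. Evaluating at the endpoints and letting $\varepsilon\downarrow0$ gives $R\le n^{-\alpha+o(1)}$.

*Lower bounds.* Section A.4 gives the exponents $us/(2s+1)$ and $3/2$, which suffice for $r\ge1/2$. For $r<1/2$, Theorem 3 gives the second term of (3.2). Two terms remain.

*The first term.* It suffices to consider $a<a_1$ with $T(a)>0$. Take $N\asymp n^a$ and $\tau'=n^v$, where $0<v<T(a)$. Set $\mu_k=\delta$ for $k\ne0$, where $N\delta^4=\lambda\tau'^5$.

The two terms in the definition of $T$ give $\delta\tau'\to0$ and $\delta N^{1/p}=o(M_N)$. For the matched $\omega'$, (A.9) then gives $N\chi^2\le C\lambda\tau'$.

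By Lemma 5 with $z=\lambda$, outside a set of expected $\Pi_-$-mass at most $n^Ce^{-\lambda}$ we have $\tau\le C\tau'$ and $h\le C\delta^2/\tau'^2$. By (A.8), these imply
$$w/(\tau^2+1)\sim\delta^2/2,\qquad w=o(1),\qquad\tau\ge c\tau' .$$
For $|x|\le c\tau'/2$, we thus have $b_\tau(x)\le2$ outside the exceptional set. On that set, $b_\tau(x)\le e^{Cn^{1/9}}$ by (A.1). Hence $\mathcal O(c\tau'/2)\to0$ in probability.

Choose $\mu_0=\min(\tau',M_N)/\log n$. Then $X_0$ is discarded with probability tending to one, and Lemma 1(ii) gives
$$R^{1/u}\ge n^{-\max\{as,(1-a)/2-v\}-o(1)}.$$
Let $v\uparrow T(a)$ and optimize over $a$.

*The third term.* Take $N\asymp n^a$ with $1/2<a<a_3$. Put $\mu_0=0$ and $\mu_k=\delta$ otherwise, where $N\delta^4=\lambda\log n$. These means are admissible. Let $\Lambda=\log(N/\lambda)$, fix $\beta>\sqrt2-1$, and take the matched $\omega'$ with $\tau'=\beta\sqrt\Lambda$. Then $w'=e^{-\Lambda/2+o(\Lambda)}$.

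We claim that $N\chi^2=o(\lambda)$. By (A.9), the region $|x|\le\tau'/2$ contributes $O(\delta^4/\tau'^4)=o(\lambda/N)$ to $\chi^2$. Elsewhere the integrand is at most
$$C\varphi\{(\rho-1)^2+w'^2+\min(B,B^2)\},\qquad B=w'b_{\tau'} .$$
The first two terms integrate to $O(e^{-(1+c)\Lambda})$.

For the last term, write $|x|=z\sqrt\Lambda$ and use (A.1). In units of $\Lambda$, and up to $o(1)$,
$$\log(\varphi B^2)\le-1+(z-\beta)_+^2-z^2/2,\qquad\beta/2\le z\le\beta+1,$$
$$\log(\varphi B)\le-1/2-\beta z+\beta^2/2,\qquad z\ge\beta+1 .$$
The first bound decreases up to $z=\beta$ and is convex afterwards. Both bounds are therefore at most $-\min\{1+\beta^2/8,(\beta+1)^2/2\}<-1$, and the second decreases linearly. This proves the claim.

Lemma 5 with $z=\lambda$ now gives concentration on $\tau\le\tau'+3$ and $h=o(\delta^2)$. By (A.8), on this set $w\ge\delta^2/3$ and $\tau\ge1$. By (A.1), $wb_\tau(x)\ge4$ there as soon as
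$$|x|\ge\tau'+3+\sqrt{2\log(24/\delta^2)}=(\beta+1+o(1))\sqrt\Lambda .$$
Hence $\mathbb E|\hat\mu_0|^u\ge(\lambda/N)^{(\beta+1)^2/2+o(1)}$. Apply Lemma 1(ii), and let $\beta\downarrow\sqrt2-1$ and $a\uparrow a_3$. This completes the proof of (3.2).

Finally, suppose that $a_1<\kappa(r)$, so that $r<1/2$ and $a_1>1/2$. If $a_1<3/(8r+2)$, take $a$ slightly below $a_1$. Otherwise take $a=8/(18r+7)$. In both cases $a<a_1<a+2T(a)$, and hence $e_*<s/(2s+1)$. ∎

### A.7. Proof of Proposition 1

Let $s$ be the smaller smoothness index, and put $E=\{|\tilde f(t_0)|>n^{-s/(2s+1)}\}$. The zero function lies in the smoother ball. Markov's inequality, applied for every $u$, gives $P_0(E)=n^{-\infty}$.

Fix $B>0$ and put $\delta=(B\log n/n)^{1/(2s+1)}$. The rougher ball contains a bump $f$ of width $\delta$ with $f(t_0)=c\delta^s$ and $\sum_if(i/n)^2\le CB\log n$. Here $c$ and $C$ do not depend on $B$. By the Cauchy–Schwarz inequality,
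$$P_f(E)\le P_0(E)^{1/2}n^{CB/2}\to0 .$$
Thus $\liminf(n/\log n)^{us/(2s+1)}R_n^u(\tilde f)\ge cB^{us/(2s+1)}$, and $B$ is arbitrary. ∎
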